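\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\lbar}{\overline\lambda}
\newcommand{\lhat}{\widehat\lambda}

\begin{document}

\title{A Short Proof of Logarithmic Regret in\\ Piecewise-Stationary Self-Tuning Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

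\begin{abstract}
We give a short proof of the theorem of Madhusudanarao and Singh on
minimum-variance control of an unknown plant that changes $C$ times in $T$
rounds. With probability at least $1-\delta$, their algorithm PIECE-CD raises
no false alarm, detects each change after a logarithmic delay, and has regret
$O((C+1)\log((T+1)/\delta))$. We keep their hypotheses, tuning, and explicit
bound, including the case in which the old controller destabilizes the new
plant. The detector is analyzed deterministically, on one event that has high
probability under every bounded input policy. A single least-squares
inequality covers both identification and control. The only probability
inequalities used are Hoeffding's lemma, Markov's inequality, and the union
bound.
\end{abstract}

\section{Introduction}

A self-tuning regulator tries to hold the output of an unknown autoregressive
plant with exogenous inputs (ARX) at its noise level. For a fixed plant,
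logarithmic regret is known asymptotically \citep{lai1987} and in finite time
\citep{singh2024}. \citet{ms2026}, cited below as MS, extended the finite-time
rate to plants that change abruptly. Their algorithm, PIECE-CD, explores,
controls by recursive least squares (RLS), and restarts after an alarm. This
note reproves their principal result, Theorem~5 of MS.

The main complication is that an alarm changes the inputs, and hence the data
seen by later tests. MS deal with this by building, for each possible restart,
a continuation in which alarms are suppressed. They sample it at
lag-predictable random times and count failures in chronological order.

Our starting point is that the concentration needed by the detector does not
depend on the controller. After a change, subtract from an output the linear
effect of the last few departures from the old ideal input. Under \emph{every}
bounded input policy, the remainder is bounded and its conditional second
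moment exceeds the noise level. A union bound over deterministic windows of
the real trajectory therefore controls all tests at once. Locating the alarms
then involves no probability.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.5em,itemsep=0.25em,topsep=0.3em]
\item \textbf{A pathwise analysis of the detector.}
Theorem~\ref{thm:alarm} needs no continuation, stopped $\sigma$-field, or
ordering of failures. It treats stable and unstable mismatches together. The
stable baseline of MS becomes a special case, so its separate coupling
argument also disappears.

\item \textbf{Two elementary lemmas for all random estimates.}
Lemma~\ref{lem:moments} handles excitation, false alarms, and detection.
Lemma~\ref{lem:ls} handles the ridge estimate and the control regret. They
replace the matrix Freedman inequality \citep{tropp2011}, the self-normalized
inequality \citep{abbasi2011}, and Ville's inequality, all of which MS invoke.

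\item \textbf{The theorem at full strength.}
Theorem~\ref{thm:union} is the result of MS with their constants. The energy
gap for unstable mismatches comes from one adjugate identity instead of a
Laurent expansion and a coefficient recursion.
\end{enumerate}

\subsection{Related Work}

The closest work is MS, which contains the only earlier proof known to us. We
quote none of its lemmas, but we reuse several of its ideas and prove what we
need of them. These are the triangular excitation matrix, the $h$-step
comparison output with lagged centering, the gate inequality, the RLS
potential, the cofactor formula, and the three-part split of the regret.

The quadratic potential for least squares is classical \citep{lai1982}.
Deriving confidence sets from a pathwise inequality and a scalar martingale
bound goes back at least to \citet{dani2008} and \citet{abbasi2012}; see
\citet{chen2026} for recent work on this link. Lemma~\ref{lem:ls} is a version
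that tolerates a predictable bias and recovers the constants of MS. The use of
$\cosh$ in Lemma~\ref{lem:moments} is borrowed from vector martingale
inequalities \citep{pinelis1994}.

Good events over deterministic windows are common in change detection with
independent noise; \citet{gafni2026} give a recent example. Here the device is
applied inside a feedback loop. Change detection for online control with more
general costs, at polynomial regret, is studied by \citet{muthirayan2022}.

\section{MODEL AND SCOPE}
\label{sec:model}

Fix orders $p,q\ge1$, and put $d=p+q-1$ and $r_0=\max\{p,q\}$. The unknown
deterministic times $0=\tau^{(0)}<\cdots<\tau^{(C+1)}=T$ divide the rounds into
segments. In segment $c$, that is, for $\tau^{(c)}\le t<\tau^{(c+1)}$, the
parameter is $\theta_t=\theta^{(c)}$. For
$\theta=(a_1,\ldots,a_p,b_1,\ldots,b_q)\tp$, define the gain and regressors
\begin{gather*}
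\lambda(\theta)=-b_1^{-1}(a_1,\ldots,a_p,b_2,\ldots,b_q)\tp,
\qquad Y_t=(y_t,\ldots,y_{t-p+1})\tp,\\
\psi_t=(Y_t\tp,u_{t-1},\ldots,u_{t-q+1})\tp,\qquad
\phi_t=(Y_t\tp,u_t,\ldots,u_{t-q+1})\tp.
\end{gather*}
Round $t$ applies the input $u_t$ and produces the output
\begin{equation}
y_{t+1}=\theta_t\tp\phi_t+w_{t+1}=v_{t+1}+w_{t+1},\qquad
v_{t+1}=b_1(\theta_t)\{u_t-\lambda(\theta_t)\tp\psi_t\}.
\label{eq:plant}
\end{equation}
The regret is $\Reg_T=\sum_{t=0}^{T-1}v_{t+1}^2$. The initial history is fixed,
and all inputs, including the initial ones, lie in $[-B_u,B_u]$. Let $\F_t$ be
the history up to and including the choice of $u_t$. Norms are Euclidean or
spectral, and $e_i$ is the $i$th coordinate vector.

\begin{assumption}[Model and noise, as in MS]
\label{ass:model}
All $\theta^{(c)}$ lie in a known compact set $\Theta$. On $\Theta$ we have
$0<b_{\min}\le b_1\le\overline b$, and the roots of
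$P_\theta(\xi)=b_1^{-1}\sum_{j=1}^qb_j\xi^{q-j}$ lie in the open unit disk.
Every product of $k\ge0$ consecutive autoregressive companion matrices has
norm at most $C_y\rho_y^k$, where $0<\rho_y<1$. The disturbances are
identically distributed, $w_{t+1}$ is independent of $\F_t$, and $\E w_t=0$,
$\E w_t^2=\sigma_w^2>0$, $|w_t|\le B_w$.
\end{assumption}

Let $L_\lambda>0$ be a Lipschitz constant of $\lambda$ on $\Theta$. Let
$S_\Theta$, $\Lambda$, and $B_b$ be the maxima over $\Theta$ of $\norm\theta$,
$\norm{\lambda(\theta)}$, and $\sum_j|b_j|$. The companion recursion for $Y_t$
has a forcing term of size at most $B_w+B_bB_u$. Summing a geometric series
gives, under any policy,
\begin{gather*}
\norm{Y_t}\le B_Y:=C_y\norm{Y_0}+\frac{C_y(B_w+B_bB_u)}{1-\rho_y},\\
\norm{\psi_t}^2\le B_\psi^2:=pB_Y^2+(q-1)B_u^2,\qquad
\norm{\phi_t}^2\le B_\phi^2:=pB_Y^2+qB_u^2.
\end{gather*}

Let $A=A(\theta^-,\theta^+)$ be the closed-loop matrix of the plant $\theta^+$
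under the gain $\lambda(\theta^-)$. Thus, whatever input is applied to
$\theta^+$,
\begin{equation}
\psi_{t+1}=A\psi_t+g(\theta^+)\{u_t-\lambda(\theta^-)\tp\psi_t\}+e_1w_{t+1},
\label{eq:mismatch}
\end{equation}
where $g(\theta)=b_1e_1+e_{p+1}$, with $e_{p+1}$ omitted if $q=1$. Write
$A_c=A(\theta^{(c-1)},\theta^{(c)})$ and
\[
G_h(A)=\sigma_w^2\sum_{1\le j<h}(e_1\tp A^je_1)^2,\qquad 1\le h\le\infty.
\]
The proof uses only the following consequences of the remaining hypotheses of
MS. Section~\ref{sec:union} states those hypotheses and derives these
consequences.

\begin{assumption}[Working conditions]
\label{ass:work}
For $0\le c\le C$, the trajectory satisfies
\begin{equation}
|\lambda(\theta^{(c)})\tp\psi_t|\le B_u
\qquad(\tau^{(c)}+r_0\le t\le\tau^{(c+1)}).
\label{eq:feasible}
\end{equation}
There are a known integer $h\ge1$ and known $\Delta>0$, $B\ge B_Y$, $L\ge0$
such that, for $1\le c\le C$,
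\begin{gather}
G_h(A_c)\ge7\Delta/8,\label{eq:gap}\\
\norm{e_1\tp A_c^h}B_\psi+B_w\sum_{j=0}^{h-1}|e_1\tp A_c^je_1|\le B,\qquad
\sum_{j=0}^{h-1}|e_1\tp A_c^jg(\theta^{(c)})|\le L.
\label{eq:BL}
\end{gather}
\end{assumption}

\section{PIECE-CD}
\label{sec:algorithm}

The algorithm of MS runs in cycles until time $T$. The first cycle starts at
$r=0$. An alarm at time $s$, raised on seeing $y_s$, starts a new cycle at
$r=s$.

\paragraph{Exploration and the reference controller.}
Rounds $r,\ldots,r+H-1$ use fresh i.i.d.\ inputs, independent of the
disturbances, with mean zero, variance $\sigma_e^2>0$, and magnitude at most
$B_e\le B_u$. With $\I_r=\{r+r_0,\ldots,r+H-1\}$ and a fixed $\nu>0$, set
\[
V_r^\theta=\nu I+\sum_{t\in\I_r}\phi_t\phi_t\tp,\qquad
\widetilde\theta_r=(V_r^\theta)^{-1}\sum_{t\in\I_r}\phi_ty_{t+1}.
\]
Let $\widehat\theta_r$ be a measurably chosen point of $\Theta$ nearest to
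$\widetilde\theta_r$. Put $\widehat b_r=b_1(\widehat\theta_r)$ and
$\lbar_r=\lambda(\widehat\theta_r)$.

\paragraph{Gated control and recursive estimation.}
The later rounds of the cycle are \emph{exploitation rounds}. Start from
$\lhat_{r+H}=\lbar_r$ and $V_{r+H}=\nu I+\sum_{t\in\I_r}\psi_t\psi_t\tp$. With
$E_\lambda$ defined below, the proposal is
\[
z_t=\begin{cases}
\lhat_t\tp\psi_t&\text{if }|(\lhat_t-\lbar_r)\tp\psi_t|\le4E_\lambda\norm{\psi_t},\\
\lbar_r\tp\psi_t&\text{otherwise.}
\end{cases}
\]
The input $u_t$ is $z_t$ clipped to $[-B_u,B_u]$. In particular,
\begin{equation}
u_t\text{ lies between }z_t\text{ and }x,\quad\text{for every }x\in[-B_u,B_u].
\label{eq:clip}
\end{equation}
The update is
\[
V_{t+1}=V_t+\psi_t\psi_t\tp,\qquad
\lhat_{t+1}=\lhat_t+V_{t+1}^{-1}\psi_t
\bigl(u_t-y_{t+1}/\widehat b_r-\lhat_t\tp\psi_t\bigr).
\]

\paragraph{Monitoring and restarting.}
For a sequence $(x_s)$, write $\langle x\rangle_n=m^{-1}\sum_{j=1}^mx_{n+jh}$
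for its average over the window with base $n$. The \emph{energy test} raises an
alarm at time $n+mh$ if
\[
n\in\{r+H+jh:j\ge0\}\quad\text{and}\quad
\langle y^2\rangle_n\ge\sigma_w^2+\Delta/2.
\]
The \emph{boundary test} raises an alarm at a time $s>r+H$ if
$|\lbar_r\tp\psi_s|>B_u+\zeta$, where $\zeta=E_\lambda B_\psi$. If both tests
fire together, only one alarm is recorded.

\paragraph{Choosing the exploration and detection lengths.}
Under a constant parameter $\theta$, iterating
$y_{t+1}=\theta\tp\phi_t+w_{t+1}$ expresses $\phi_t$ linearly in $\phi_{t-r_0}$
and $(w_j,u_j)_{t-r_0<j\le t}$. Let $M(\theta)$ be the square matrix of
coefficients of $(w_t,\ldots,w_{t-p+1},u_t,\ldots,u_{t-q+1})$. It is continuous
in $\theta$ and upper triangular with unit diagonal. Hence
\[
\kappa:=\min\{\sigma_w^2,\sigma_e^2\}\min_{\theta\in\Theta}\sigma_{\min}(M(\theta))^2>0.
\]
For $\delta\in(0,1)$ and $H>r_0$, the constants of MS are
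\begin{gather*}
\delta_0=\frac{\delta}{32(T+1)},\qquad n_H=H-r_0,\qquad
N_H=\Bigl\lfloor\frac{H-1}{r_0}\Bigr\rfloor\ge\frac{n_H}{r_0},\qquad
\underline v=\nu+\frac{\kappa n_H}{2r_0},\\
\mathcal L_H=2\log\frac1{\delta_0}+(p+q)\log\Bigl(1+\frac{HB_\phi^2}{(p+q)\nu}\Bigr),
\qquad
E_\theta=\frac{2(B_w\sqrt{\mathcal L_H}+\sqrt\nu S_\Theta)}{\sqrt{\underline v}},\\
E_\lambda=L_\lambda E_\theta,\qquad
\overline\alpha=E_\theta/b_{\min},\qquad
\overline\ell=B_\psi^2/\underline v,\qquad D=(m+1)h.
\end{gather*}
We allow any integers $H>r_0$ and $m$ that satisfy
\begin{gather}
N_H\ge8B_\phi^4\kappa^{-2}\log(2/\delta_0),\qquad
\overline\alpha\le1/16,\qquad\overline\ell\le1/16,\label{eq:T1}\\
m\ge32B^4\Delta^{-2}\log(2/\delta_0),\qquad
(5\overline b\zeta)^2\le\Delta/8,\qquad 2B\cdot5L\zeta\le\Delta/8.
\label{eq:T2}
\end{gather}
These requirements are weaker than those of MS. For $C\ge1$ we impose their
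dwell conditions:
\begin{equation}
\tau^{(1)}\ge H,\qquad
\tau^{(c+1)}-\tau^{(c)}\ge D+H\quad(1\le c<C),\qquad T-\tau^{(C)}\ge D.
\label{eq:dwell}
\end{equation}

\section{FINITE-TIME ANALYSIS}
\label{sec:analysis}

Throughout this section, Assumptions~\ref{ass:model}--\ref{ass:work} and
\eqref{eq:T1}--\eqref{eq:dwell} hold. Call a time $r$ \emph{clean for segment
$c$} if $\tau^{(c)}\le r\le\tau^{(c+1)}-H$. This is a deterministic property. A
cycle that starts at such a time is \emph{accurate} if
$\norm{\lbar_r-\lambda(\theta^{(c)})}\le E_\lambda$.

\paragraph{Detection guarantee.}
One event determines the behavior of all accurate cycles.

\begin{theorem}[Pathwise alarm correspondence]
\label{thm:alarm}
There is an event $\mathcal W$ of probability at least $1-2T\delta_0$ on which
the following holds. An accurate cycle whose start is clean for segment $c$
raises no alarm at or before $\tau^{(c+1)}$. If $c<C$, it raises an alarm by
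$\tau^{(c+1)}+D$.
\end{theorem}

\begin{proof}
\emph{The event.} Whenever the rounds $[s-h,s)$ lie in one segment $c\ge1$, put
\[
\widetilde y_s=e_1\tp A_c^h\psi_{s-h}+\sum_{j=0}^{h-1}(e_1\tp A_c^je_1)w_{s-j}.
\]
Iterating \eqref{eq:mismatch} gives, for arbitrary inputs,
\begin{equation}
y_s-\widetilde y_s=\sum_{t=s-h}^{s-1}e_1\tp A_c^{s-1-t}g(\theta^{(c)})\,
\{u_t-\lambda(\theta^{(c-1)})\tp\psi_t\}.
\label{eq:difference}
\end{equation}
Both $|y_s|$ and $|\widetilde y_s|$ are at most $B$. Each disturbance is
centered and independent of the past, so
\[
\E[y_s^2\mid\F_{s-1}]=\sigma_w^2+v_s^2,\qquad
\E[\widetilde y_s^{\,2}\mid\F_{s-h}]\ge\sigma_w^2+G_h(A_c)\ge\sigma_w^2+7\Delta/8.
\]
Fix $0\le n\le T-mh$. Apply the scalar case of Lemma~\ref{lem:moments}, which
is the Azuma--Hoeffding inequality, along $s=n+h,\ldots,n+mh$ with tolerance
$\Delta/4$. By \eqref{eq:T2}, each of the following fails with probability at
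most $\delta_0$:
\begin{align}
\langle y^2\rangle_n&\le\sigma_w^2+\langle v^2\rangle_n+\Delta/4,
\label{eq:W1}\\
\langle\widetilde y^{\,2}\rangle_n&\ge\sigma_w^2+5\Delta/8
\quad\text{if $[n,n+mh)$ lies in one segment $c\ge1$.}
\label{eq:W2}
\end{align}
Let $\mathcal W$ be the event that both hold for every $n$. So far nothing has
depended on the algorithm. The rest of the proof is deterministic.

\emph{Tracking.} Take a cycle as in the statement, with start $r$. Write
$\lambda=\lambda(\theta^{(c)})$ and $\tau=\tau^{(c+1)}$. Accuracy gives
$|(\lbar_r-\lambda)\tp\psi_t|\le\zeta$. By \eqref{eq:feasible},
\begin{equation}
|\lbar_r\tp\psi_t|\le B_u+\zeta
\label{eq:inside}
\end{equation}
for $r+H\le t\le\tau$. The same bound holds in every later round of the cycle,
because the boundary test has not fired. So in every exploitation round, the
interval with center $\lbar_r\tp\psi_t$ and radius $4\zeta$ meets $[-B_u,B_u]$.
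The gate puts $z_t$ in this interval, and \eqref{eq:clip} puts $u_t$ there too.
Hence
\begin{equation}
|u_t-\lambda\tp\psi_t|\le5\zeta
\quad\text{in every exploitation round of the cycle.}
\label{eq:track}
\end{equation}

\emph{No early alarm.} By \eqref{eq:inside}, the boundary test is silent
through time $\tau$. In a tested window that ends by $\tau$,
\eqref{eq:plant} and \eqref{eq:track} give
$v_s^2\le(5\overline b\zeta)^2\le\Delta/8$. By \eqref{eq:W1}, its energy is at
most $\sigma_w^2+3\Delta/8$, which is below the threshold.

\emph{A timely alarm.} Let $c<C$, and let $n$ be the first point of
$\{r+H+jh:j\ge0\}$ with $n\ge\tau$. Then $n<\tau+h$, so
$n+mh<\tau+D\le\tau^{(c+2)}$. Suppose the cycle has not alarmed before $n+mh$.
Then \eqref{eq:difference} for segment $c+1$, together with \eqref{eq:BL} and
\eqref{eq:track}, gives $|y_s-\widetilde y_s|\le5L\zeta$ throughout the window
with base $n$. By \eqref{eq:W2} and \eqref{eq:T2},
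\[
\langle y^2\rangle_n\ge\langle\widetilde y^{\,2}\rangle_n-2B\cdot5L\zeta
\ge\sigma_w^2+\Delta/2.
\]
The energy test therefore fires at $n+mh$.
\end{proof}

\paragraph{Regret guarantee.}
The regret constants of MS are $K_D=(B_Y+B_w)^2$,
$K_X=\overline b^2(B_e+\Lambda B_\psi)^2$, and
\[
R_E(T,\delta_0)=\overline b^2\left[\frac{2\overline Q}{c_0}
+\frac{B_w^2}{b_{\min}^2}\Bigl(\frac8{c_0^2}\log\frac1{\delta_0}
+\frac{4\Gamma}{c_0}\Bigr)\right],
\]
where
\[
c_0=1-2\overline\alpha-2\overline\ell(1+\overline\alpha)^2>0.7,\qquad
\overline Q=E_\lambda^2(\nu+n_HB_\psi^2),\qquad
\Gamma=d\log\Bigl(1+\frac{TB_\psi^2}{d\underline v}\Bigr).
\]

\begin{theorem}[One cycle]
\label{thm:cycle}
Fix a time $r$ that is clean for segment $c$ and at which a cycle starts with
positive probability. Given that a cycle starts at $r$, with probability at
least $1-3\delta_0$ it is accurate and its exploitation rounds before
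$\tau^{(c+1)}$ have total regret at most $R_E(T,\delta_0)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:cycle}.
\end{proof}

\begin{theorem}[Regret under the working conditions]
\label{thm:main}
With probability at least $1-\delta$, PIECE-CD raises exactly $C$ alarms, their
times satisfy $\tau^{(c)}<\widehat\tau^{(c)}\le\tau^{(c)}+D$ for
$1\le c\le C$, and
\begin{equation}
\Reg_T\le CK_DD+(C+1)K_XH+(C+1)R_E(T,\delta_0).
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Discard the complement of $\mathcal W$. For each of the at most $T$ clean
times, also discard the event that a cycle starts there and violates the
conclusion of Theorem~\ref{thm:cycle}. The discarded probability is at most
$5T\delta_0<\delta$. Fix any remaining outcome.

Cycle $0$ starts at time $0$. Suppose $c<C$ and cycle $c$ starts at a time
clean for segment $c$, as \eqref{eq:dwell} ensures for $c=0$. The cycle is
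accurate, so by Theorem~\ref{thm:alarm} its alarm lies in
$(\tau^{(c+1)},\tau^{(c+1)}+D]$. If $c+1<C$, this time is clean for segment
$c+1$ by \eqref{eq:dwell}. Induction gives the $C$ stated alarms. Cycle $C$
either reaches $T$ while exploring, or has a clean start and is accurate. In
neither case does it raise an alarm.

By \eqref{eq:plant}, each of the at most $(C+1)H$ exploration rounds costs at
most $K_X$. At most $CD$ rounds lie between a change and its alarm, and each
costs $(y_{t+1}-w_{t+1})^2\le K_D$. The remaining rounds cost at most
$R_E(T,\delta_0)$ per cycle.
\end{proof}

\section{DETECTION UNDER STABLE AND UNSTABLE MISMATCHES}
\label{sec:union}

We now state the remaining hypotheses and the tuning of MS, and deduce their
theorem.

\paragraph{Feasibility and the union class.}
\emph{Own-regime feasibility} requires $|\lambda(\theta)\tp\psi|\le B_u$ for
each $\theta\in\Theta$ and each $\psi$ that the plant $\theta$ can produce in
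$r_0$ or more rounds. Here the starting regressor has norm at most $B_\psi$,
and the inputs and disturbances are bounded by $B_u$ and $B_w$.

Every pair $(\theta^{(c-1)},\theta^{(c)})$ belongs to a known class
$\mathcal P\subseteq\Theta^2$ covered by three families. In terms of
$A=A(\theta^-,\theta^+)$ and known positive constants, their members satisfy
\begin{itemize}[leftmargin=3em,itemsep=0.1em]
\item[(S)] $\norm{A^k}\le C_{\sf S}\rho_{\sf S}^k$ for all $k\ge0$, with
$\rho_{\sf S}<1$, and $G_\infty(A)\ge\Delta_{\sf S}$;
\item[(D)] $G_{d+1}(A)\ge\Delta_{\sf D}$;
\item[(A)] $A$ has spectral radius at least one.
\end{itemize}
The algorithm is not told which family contains a given pair.

\paragraph{A common finite-window gap.}
By compactness, there are $r_B\in[0,1)$ bounding the moduli of the roots of all
$P_\theta$, and $R_A\ge1$ bounding $\norm{A(\theta^-,\theta^+)}$ on $\Theta^2$.
Put
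\begin{gather*}
h_{\sf S}=\min\Bigl\{k\ge1:
\frac{\sigma_w^2C_{\sf S}^2\rho_{\sf S}^{2k}}{1-\rho_{\sf S}^2}
\le\frac{\Delta_{\sf S}}8\Bigr\},\qquad
G_u=\max_{\theta\in\Theta}\norm{g(\theta)},\\
K_A=\sum_{k=1}^dR_A^{d-k}\sum_{j=0}^{k-1}\binom djR_A^j,\qquad
\Delta_{\sf A}=\sigma_w^2\,\frac{(1-r_B)^{2(q-1)}}{K_A^2}.
\end{gather*}
Assign to the three families the lag and gap
$(h_{\sf S},7\Delta_{\sf S}/8)$, $(d+1,\Delta_{\sf D})$, and
$(d+1,\Delta_{\sf A})$. Let $h$ be the largest lag and $\Delta$ the smallest
gap among the nonempty families. Set
\[
B=\max\Bigl\{B_Y,\,B_w,\,R_A^hB_\psi+B_w\sum_{j=0}^{h-1}R_A^j\Bigr\},\qquad
L=G_u\sum_{j=0}^{h-1}R_A^j.
\]
MS write these four quantities as $h_{\sf U}$, $\underline\Delta_{\sf U}$,
$B_{\sf U}$, and $L_{u,\sf U}$. If $\mathcal P$ is empty, then $C=0$, and they
take $h=1$, $B=\max\{B_Y,B_w\}$, $L=0$, and any $\Delta>0$.

\paragraph{The tuning.}
MS choose the following $m$, and the smallest $H>r_0$ that meets the other
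conditions:
\begin{equation}
\begin{gathered}
m=\Bigl\lceil\frac{512B^4}{\Delta^2}\log\frac{8T^2}{\delta}\Bigr\rceil,\qquad
N_H\ge\frac{10B_\phi^4}{\kappa^2}\log\frac{p+q}{\delta_0},\qquad
\overline\alpha,\overline\ell\le\frac1{16},\\
(7\overline b\zeta)^2\le\Delta/8,\qquad 7\overline b\zeta\le B,\qquad
2B\cdot7L\zeta\le\Delta/8.
\end{gathered}
\label{eq:MS}
\end{equation}

\begin{theorem}[Detection and regret for the union class; Theorem~5 of MS]
\label{thm:union}
Suppose Assumption~\ref{ass:model}, own-regime feasibility, the union-class
condition, the tuning \eqref{eq:MS}, and the dwell conditions \eqref{eq:dwell}
hold. With probability at least $1-\delta$, PIECE-CD raises one alarm in each
interval $(\tau^{(c)},\tau^{(c)}+D]$, $1\le c\le C$, raises no other alarm, and
satisfies \eqref{eq:main}. For fixed problem constants, $H$, $D$, and
$R_E(T,\delta_0)$ are $O(\log((T+1)/\delta))$, so the bound is
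$O((C+1)\log((T+1)/\delta))$.
\end{theorem}

\begin{proof}
Own-regime feasibility, started from $\psi_{\tau^{(c)}}$, gives
\eqref{eq:feasible}. The bound $\norm{A_c}\le R_A$ gives \eqref{eq:BL}. In
family (S), the terms of $G_\infty(A)$ with $j\ge h_{\sf S}$ sum to at most
$\Delta_{\sf S}/8$, so $G_{h_{\sf S}}(A)\ge7\Delta_{\sf S}/8$. In family (A),
Lemma~\ref{lem:unstable} gives $G_{d+1}(A)\ge\Delta_{\sf A}$. Since $G_h$ is
nondecreasing in $h$, all three families satisfy $G_h(A)\ge\Delta$, and hence
\eqref{eq:gap}. Finally, \eqref{eq:MS} implies \eqref{eq:T1}--\eqref{eq:T2},
because $p+q\ge2$ and $2/\delta_0\le(8T^2/\delta)^3$. Theorem~\ref{thm:main}
now applies. The orders are checked in Appendix~\ref{app:orders}.
\end{proof}

\paragraph{The stable baseline.}
Theorem~4 of MS omits the boundary test. It assumes that all changes are of
type (S), and that $|\lambda(\theta)\tp\psi|\le B_u$ for every
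$\theta\in\Theta$ and every reachable $\psi$. Its tuning is \eqref{eq:MS} with
$5$ in place of $7$ and with
\[
h=h_{\sf S},\quad\Delta=\Delta_{\sf S},\quad
B=\max\Bigl\{B_Y,B_w,C_{\sf S}B_\psi+\frac{C_{\sf S}B_w}{1-\rho_{\sf S}}\Bigr\},
\quad L=\frac{G_uC_{\sf S}}{1-\rho_{\sf S}}.
\]
Here \eqref{eq:feasible} is assumed, \eqref{eq:gap} is the bound for (S) just
proved, and \eqref{eq:BL} follows by summing a geometric series. Conditions
\eqref{eq:T1}--\eqref{eq:T2} follow as before. Since $\widehat\theta_r\in\Theta$,
we always have $|\lbar_r\tp\psi_t|\le B_u$. Adding the boundary test thus
changes no trajectory, and Theorem~\ref{thm:main} proves the baseline as well.

\section{LIMITATIONS}

The contribution is a simpler proof, and the rate is that of MS. Bounded noise,
a known gap, feasibility, and the dwell conditions are still assumed. The
window allowed by \eqref{eq:T2} is shorter than theirs only by a constant
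factor. We do not revisit their supplementary results on burn-in and
saturation. Theorem~\ref{thm:cycle} bounds a whole exploitation interval
rather than each prefix separately, which is all that \eqref{eq:main} requires.

\section{CONCLUSION}

The guarantee for PIECE-CD follows from a union bound over at most $2T$ window
inequalities and $T$ possible cycles. The window inequalities hold with high
probability under every bounded input policy. For this reason, the effect of
alarms on later data can be handled by a deterministic induction.

\section*{AI Use Statement}
This note was written by an AI system. Its proofs have not been formally
verified.

\appendix

\section*{ROADMAP OF THE APPENDICES}
Appendix~\ref{app:tools} proves the two probabilistic lemmas.
Appendix~\ref{app:cycle} applies them to one cycle.
Appendix~\ref{app:rest} contains the two deterministic checks used in
Theorem~\ref{thm:union}.

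\section{TWO CONSEQUENCES OF HOEFFDING'S LEMMA}
\label{app:tools}

We use the conditional form of Hoeffding's lemma \citep{hoeffding1963}. If
$|U|\le b$ for a constant $b$, and $\xi$ is $\G$-measurable, then
\begin{equation}
\E\bigl[\exp\{\xi(U-\E[U\mid\G])-\xi^2b^2/2\}\bigm|\G\bigr]\le1.
\label{eq:hoeffding}
\end{equation}

\begin{lemma}[Second moments]
\label{lem:moments}
Let $\G_1\subseteq\cdots\subseteq\G_n$ be $\sigma$-fields. Let
$X_1,\ldots,X_n\in\R^k$ be random vectors such that $X_t$ is
$\G_{t+1}$-measurable for $t<n$. Suppose $|X_{t,i}|\le B_i$ for positive
constants $B_i$, and put $B_x^2=\sum_iB_i^2$. If $\epsilon>0$ and
$n\ge2B_x^4\epsilon^{-2}\log(2/\delta_0)$, then with probability at least
$1-\delta_0$ the matrix
\[
S=\sum_{t=1}^n\bigl(X_tX_t\tp-\E[X_tX_t\tp\mid\G_t]\bigr)
\]
satisfies $\norm S\le n\epsilon$.
\end{lemma}

\begin{proof}
Put $U_{ij}=S_{ij}/(B_iB_j)$. Applying \eqref{eq:hoeffding} successively with
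$b=1$ and $\pm\xi$ gives $\E\cosh(\xi U_{ij})\le e^{n\xi^2/2}$. For the
Frobenius norm, $\norm S_F^2/B_x^4$ is a convex combination of the $U_{ij}^2$,
with weights $B_i^2B_j^2/B_x^4$. The function $x\mapsto\cosh(\xi\sqrt x)$ is
convex on $[0,\infty)$, since its power series has nonnegative coefficients.
Hence $\E\cosh(\xi\norm S_F/B_x^2)\le e^{n\xi^2/2}$. Use $\cosh x\ge e^x/2$ and
Markov's inequality with $\xi=\epsilon/B_x^2$ to get
\[
\Prob(\norm S>n\epsilon)\le\Prob(\norm S_F>n\epsilon)
\le2e^{-n\epsilon^2/(2B_x^4)}\le\delta_0.\qedhere
\]
\end{proof}

\begin{lemma}[Least squares with a relative bias]
\label{lem:ls}
Let $x_t\in\R^k$ and $\beta_t,\eta_t\in\R$ be adapted to a filtration $(\G_t)$,
with $\norm{x_t}\le B_x$, $|\eta_{t+1}|\le B_\eta$, and
$\E[\eta_{t+1}\mid\G_t]=0$. Fix $\mu\in\R^k$ and $v>0$. From $\G_0$-measurable
$\widehat\mu_0$ and $V_0\succeq vI$, run RLS on the responses
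$\mu\tp x_t+\beta_t+\eta_{t+1}$. That is, with
$a_t=(\widehat\mu_t-\mu)\tp x_t$,
\[
V_{t+1}=V_t+x_tx_t\tp,\qquad
\widehat\mu_{t+1}=\widehat\mu_t+V_{t+1}^{-1}x_t(\beta_t+\eta_{t+1}-a_t).
\]
Put $Q_t=(\widehat\mu_t-\mu)\tp V_t(\widehat\mu_t-\mu)$, and suppose
$|\beta_t|\le\alpha|a_t|$ for a constant $\alpha\in[0,1]$. For fixed $n$ and
$\gamma\in(0,1]$, with probability at least $1-\delta_0$,
\[
Q_n+\Bigl\{(1-\gamma)\Bigl(1-\frac{B_x^2}v\Bigr)-2\alpha\Bigr\}\sum_{t<n}a_t^2
\le Q_0+B_\eta^2\Bigl\{\frac2\gamma\log\frac1{\delta_0}
+k\log\Bigl(1+\frac{nB_x^2}{kv}\Bigr)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\ell_t=x_t\tp V_{t+1}^{-1}x_t=1-\det V_t/\det V_{t+1}$, so that
$0\le\ell_t\le\min\{1,B_x^2/v\}$. Put $f_t=(1-\ell_t)a_t+\ell_t\beta_t$.
Dropping indices on the right, the update gives
\begin{align*}
Q_{t+1}-Q_t&=a^2+2a(\beta+\eta-a)+\ell(\beta+\eta-a)^2\\
&=(1-\ell)(2a\beta-a^2)+\ell\beta^2+2f\eta+\ell\eta^2.
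\end{align*}
Add and subtract $\gamma f^2$. By convexity, $f^2\le(1-\ell)a^2+\ell\beta^2$.
Also, both $2a\beta$ and $(1+\gamma)\beta^2$ are at most $2\alpha a^2$.
Therefore
\begin{equation}
Q_{t+1}-Q_t+\{(1-\gamma)(1-\ell)-2\alpha\}a^2
\le(2f\eta-\gamma f^2)+B_\eta^2\ell.
\label{eq:step}
\end{equation}
Sum over $t<n$. Successive use of \eqref{eq:hoeffding} with
$\xi=\gamma f_t/B_\eta^2$ gives
\[
\E\exp\Bigl\{\frac\gamma{2B_\eta^2}\sum_{t<n}(2f_t\eta_{t+1}-\gamma f_t^2)\Bigr\}\le1.
\]
By Markov's inequality, the first terms on the right of \eqref{eq:step} sum to
at most $(2B_\eta^2/\gamma)\log(1/\delta_0)$ with probability at least
$1-\delta_0$. For the second terms, use $1-1/x\le\log x$ and then the
arithmetic--geometric mean inequality:
\[
\sum_{t<n}\ell_t\le\log\frac{\det V_n}{\det V_0}
\le k\log\frac{\operatorname{tr}(V_0^{-1}V_n)}k
\le k\log\Bigl(1+\frac{nB_x^2}{kv}\Bigr).\qedhere
\]
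\end{proof}

\section{EXPLORATION, ESTIMATION, AND CONTROL}
\label{app:cycle}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
Write $\theta=\theta^{(c)}$ and $\lambda=\lambda(\theta)$. Condition on the
event that a cycle starts at $r$. This event lies in $\F_r$, so later
disturbances and exploration inputs keep their laws and independence.

\emph{Excitation.} For $t\in\I_r$, the vector $\phi_t$ is an
$\F_{t-r_0}$-measurable vector plus a linear function of
$(w_j,u_j)_{t-r_0<j\le t}$. These variables are centered, mutually independent,
and independent of $\F_{t-r_0}$. The columns of $M(\theta)$ are among their
coefficient vectors. Hence
\[
\E[\phi_t\phi_t\tp\mid\F_{t-r_0}]
\succeq\min\{\sigma_w^2,\sigma_e^2\}M(\theta)M(\theta)\tp\succeq\kappa I.
\]
The vector $\phi_t$ has $p$ coordinates bounded by $B_Y$ and $q$ bounded by
$B_u$. So Lemma~\ref{lem:moments} applies to $\phi_{r+jr_0}$, $1\le j\le N_H$,
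with $B_x=B_\phi$ and, by \eqref{eq:T1}, $\epsilon=\kappa/2$. With probability
at least $1-\delta_0$,
\begin{equation}
V_r^\theta\succeq(\nu+\kappa N_H/2)I\succeq\underline vI.
\label{eq:gram}
\end{equation}

\emph{Estimation.} The ridge estimate $\widetilde\theta_r$ is the last iterate
of RLS on $(\phi_t,y_{t+1})_{t\in\I_r}$, started from $0$ and $\nu I$. Apply
Lemma~\ref{lem:ls} with $\alpha=0$, $\gamma=1$, and $B_\eta=B_w$. With
probability at least $1-\delta_0$,
\[
(\widetilde\theta_r-\theta)\tp V_r^\theta(\widetilde\theta_r-\theta)
\le\nu S_\Theta^2+B_w^2\mathcal L_H.
\]
Condition further on this inequality and \eqref{eq:gram}. Together they form an
event in $\F_{r+H}$ of probability at least $1-2\delta_0$. They give
$\norm{\widetilde\theta_r-\theta}\le E_\theta/2$. Since $\widehat\theta_r$ is at
least as close to $\widetilde\theta_r$ as $\theta$ is,
$\norm{\widehat\theta_r-\theta}\le E_\theta$. The cycle is therefore accurate.

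\emph{Control.} In an exploitation round $t<\tau^{(c+1)}$ of the cycle, put
$a_t=(\lhat_t-\lambda)\tp\psi_t$ and $\eps_t=u_t-\lambda\tp\psi_t$. If the gate
accepts, then $z_t-\lambda\tp\psi_t=a_t$. If it rejects, then accuracy gives
$|a_t|\ge3E_\lambda\norm{\psi_t}\ge|z_t-\lambda\tp\psi_t|$. In both cases,
\eqref{eq:feasible} and \eqref{eq:clip} give $|\eps_t|\le|a_t|$. By
\eqref{eq:plant}, the response used by the algorithm is
\[
u_t-\frac{y_{t+1}}{\widehat b_r}=\lambda\tp\psi_t+\beta_t+\eta_{t+1},\qquad
\beta_t=\Bigl(1-\frac{b_1(\theta)}{\widehat b_r}\Bigr)\eps_t,\qquad
\eta_{t+1}=-\frac{w_{t+1}}{\widehat b_r}.
\]
Since $\widehat b_r\ge b_{\min}$, we have $|\beta_t|\le\overline\alpha|a_t|$
and $|\eta_{t+1}|\le B_w/b_{\min}$.

Apply Lemma~\ref{lem:ls} on the deterministic interval $[r+H,\tau^{(c+1)})$
with $\gamma=c_0/2$. Take $x_t=\psi_t$ while the cycle lasts, and take $x_t=0$
and $\beta_t=0$ afterwards; this choice is adapted. The matrix $V_{r+H}$ is a
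principal submatrix of $V_r^\theta$, so we may take $v=\underline v$. By
accuracy, the initial potential is at most $\overline Q$. The coefficient of
$\sum a_t^2$ is at least $1-\gamma-\overline\ell-2\overline\alpha\ge c_0/2$.
Thus, except with conditional probability $\delta_0$,
\[
\frac{c_0}2\sum_ta_t^2\le\overline Q
+\frac{B_w^2}{b_{\min}^2}\Bigl(\frac4{c_0}\log\frac1{\delta_0}+\Gamma\Bigr).
\]
Each round under consideration has
$v_{t+1}^2=b_1(\theta)^2\eps_t^2\le\overline b^2a_t^2$. Their total regret is
therefore at most $R_E(T,\delta_0)$.
\end{proof}

\section{UNSTABLE MISMATCHES AND TUNING ORDERS}
\label{app:rest}

\subsection{Visibility of Unstable Mismatches}

\begin{lemma}
\label{lem:unstable}
If $A=A(\theta^-,\theta^+)$ has an eigenvalue $\mu$ with $|\mu|\ge1$, then
$G_{d+1}(A)\ge\Delta_{\sf A}$.
\end{lemma}

\begin{proof}
Delete the first row and column of $\xi I-A$. What remains is block lower
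triangular. Its output-shift block has determinant $\xi^{p-1}$. Its input block
comes from the companion matrix of $P_{\theta^-}$ and has determinant
$P_{\theta^-}(\xi)$. Hence
$e_1\tp\operatorname{adj}(\xi I-A)e_1=\xi^{p-1}P_{\theta^-}(\xi)$.

Let $\chi$ be the characteristic polynomial of $A$, and define the polynomial
$F_\xi(x)=(\chi(x)-\chi(\xi))/(x-\xi)$. By Cayley--Hamilton,
$(\xi I-A)F_\xi(A)=\chi(\xi)I$. Thus $F_\xi(A)=\operatorname{adj}(\xi I-A)$ for
$\xi$ outside the spectrum, and for all $\xi$ by continuity. At $\xi=\mu$ we
also get $AF_\mu(A)=\mu F_\mu(A)$, so
\[
e_1\tp AF_\mu(A)e_1=\mu^pP_{\theta^-}(\mu).
\]
The right side has modulus at least $(1-r_B)^{q-1}$. The left side is a linear
combination of $e_1\tp A^je_1$, $1\le j\le d$, with the coefficients of $F_\mu$.
This polynomial is monic, and its $d-1$ roots are eigenvalues of $A$. The
moduli of its coefficients therefore sum to at most $(1+R_A)^{d-1}$, which is
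at most the $k=d$ term of $K_A$. So
$|e_1\tp A^je_1|\ge(1-r_B)^{q-1}/K_A$ for some $1\le j\le d$.
\end{proof}

\subsection{Orders}
\label{app:orders}

Put $l=\log(1/\delta_0)$, so that $1\le l\le6\log((T+1)/\delta)$. Try
$H=\lceil Kl\rceil$ with $K\ge2r_0$. Then $N_H$ and $\underline v$ are at least
a positive constant times $Kl$, and $\mathcal L_H=O(l+\log K)$. Hence
$E_\theta^2=O((\log K)/K)$, uniformly in $T$ and $\delta$. Both
$\overline\alpha$ and $\zeta$ are fixed multiples of $E_\theta$, so a large
enough constant $K$ meets every condition on $H$ in \eqref{eq:MS}. The smallest
such $H$ thus exists and is $O(l)$.

The lag $h$ is constant, so $D=O(l)$. The ratio
$(\nu+n_HB_\psi^2)/\underline v$ is bounded, so
$\overline Q=O(1+\mathcal L_H)=O(l)$. Finally, $\Gamma=O(\log(T+1))$ and
$c_0>0.7$, which gives $R_E(T,\delta_0)=O(l)$.

\end{document}
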